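# A Short Proof of the Linearity Criterion for the EM and em Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Amari's criterion states that the EM and em algorithms are equivalent in an exponential family exactly when the conditional expectation of the hidden statistic is linear in the visible statistic. The present paper proves it in a few lines, equivalence meaning that the algorithms agree on samples of every size. The proof holds in all dimensions, for discrete and continuous variables alike. The original proof asserts more, namely that agreement on a single observation already forces linearity. We show that this assertion is false, even for a family with positive continuous densities.

**key words:** EM algorithm, em algorithm, information geometry, exponential family, e-projection, hidden variable

## 1 Introduction

When part of a sufficient statistic is hidden, a model can be fitted by alternately filling in the missing part and re-estimating the parameter. The EM algorithm fills it in by a conditional expectation (Dempster, Laird and Rubin, 1977). The em algorithm fills it in by projecting the current distribution to a submanifold determined by the data (Csiszár and Tusnády, 1984; Amari, 1995).

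Amari (1995, Theorem 4) stated that the two are equivalent if and only if the conditional expectation is linear. His argument introduces a transformation $F$ of the manifold and follows the conditional distribution along e-geodesics. Suliman (2024) gives an exposition by way of the same $F$, and Hino, Akaho and Murata (2022) survey later work. I know of no other proof of necessity. The linearity condition also occurs in statistics, where it characterizes the cuts of an exponential family (Barndorff-Nielsen and Koudou, 1995; Bar-Lev and Pommeret, 2003).

The present paper uses a different idea. The E-step averages a function over the sample, whereas the e-step applies a smooth function to the sample average. A smooth function of an average is asymptotically the average of its tangent. If the two steps agree, the central limit theorem therefore forces the function in the E-step to be that tangent. The technique is the classical delta method. The sufficiency argument is Amari's, in shortened form.

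One qualification is essential. We require agreement for all sample sizes $T$, whereas Amari's proof takes equivalence to mean that $F$ is the identity, which is the case $T=1$ alone. Sufficiency is proved here under both meanings. **Necessity under the hypothesis $T=1$ alone is not proved, because it is false.** Our hypothesis supplies the freedom in the visible distribution which the last step of the original proof uses without justification.

Section 2 fixes the setting, and Section 3 contains the whole proof of the criterion. Section 4 examines the case of one or two observations. The Appendix constructs the counterexample and is not used in Section 3. Theorem and equation numbers of Amari (1995) refer to the preprint version.

## 2 Exponential Families with Hidden Variables

### 2.1 Dual coordinates

Let $r=(x,y)$, where the vector $x=\mathbf r_v$ is visible and the vector $y=\mathbf r_h$ is hidden. Let $S$ be the family of distributions

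$$\exp\{\theta_v\cdot x+\theta_h\cdot y-\psi(\theta)\}\,\mu(dx,dy),$$

where $\mu$ is not concentrated on a hyperplane and $\theta=(\theta_v,\theta_h)$ ranges over the interior of the convex set on which $\psi$ is finite. All members of $S$ have the same null sets. A function of $x$ is called *linear* when it equals $b+Bx$ almost everywhere.

We use the following textbook facts (Barndorff-Nielsen, 1978). All moments of $r$ are finite. The function $\psi$ is smooth with positive-definite Hessian, and $\eta=E[r]=\nabla\psi(\theta)$ is a second coordinate system, ranging over an open set. The convex conjugate $\varphi$ of $\psi$ satisfies $\nabla\varphi(\eta)=\theta$, and the Kullback-Leibler divergence is

$$K(Q\,\|\,P)=\varphi(\eta^Q)-\theta^P\cdot\eta^Q+\psi(\theta^P).\tag{2.1}$$

### 2.2 The two algorithms

Let $M\subset S$ be a model, and let $x_1,\dots,x_T$ be the visible parts of $T$ i.i.d. observations, with mean $\bar x$. Put

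$$s_P(x)=E_P[y\mid x],\qquad D_m=\{Q\in S:\eta_v^Q=m\}.$$

The data submanifold in $S$ is $D_{\bar x}$ (Amari, 1995, §5.2). The *e-projection* $P_m$ of $P$ is the minimizer of $K(Q\,\|\,P)$ over $Q\in D_m$, when it exists. We write $\tau_P(m)=E_{P_m}[y]$.

From the current point $P$, each algorithm first forms a completed statistic $\hat\eta$:

$$\text{E-step: }\ \hat\eta=\Big(\bar x,\ \frac1T\sum_{t=1}^T s_P(x_t)\Big),\qquad\quad \text{e-step: }\ \hat\eta=\big(\bar x,\ \tau_P(\bar x)\big).$$

Both then maximize $\theta\cdot\hat\eta-\psi(\theta)$ over $M$. For EM this is the definition of the M-step, and for em it is the m-projection, by (2.1). Thus equal values of $\hat\eta$ give equal updates in every model. The choice $M=S$, where the maximizer satisfies $\nabla\psi(\theta)=\hat\eta$, shows the converse.

We therefore call the algorithms *equivalent at $P$* when

$$\frac1T\sum_{t=1}^T s_P(x_t)=\tau_P(\bar x)\tag{2.2}$$

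for every $T$ and almost every sample for which the e-step exists. They are *equivalent* when this holds at every $P\in S$.

## 3 The Linearity Criterion

### 3.1 The e-projection

The divergence (2.1) is convex in $\eta^Q$, and its gradient along $D_m$ is $\theta_h^Q-\theta_h^P$. Hence $Q\in D_m$ is the e-projection of $P$ exactly when $\theta_h^Q=\theta_h^P$, as Amari observed.

With $\theta_h$ fixed, the map $\theta_v\mapsto\eta_v$ is the gradient of a function with positive-definite Hessian on a convex open set. It is therefore a diffeomorphism onto an open set $U_P$. So $P_m$ exists precisely for $m\in U_P$, it is unique, and $\tau_P$ is smooth on $U_P$.

The ratio $L=dP_m/dP$ depends on $x$ alone, which gives

$$\tau_P(m)=E_P[L(x)\,y]=E_P[L(x)\,s_P(x)]=E_{P_m}[s_P(x)].\tag{3.1}$$

### 3.2 The criterion

**Theorem 1.** *The EM and em algorithms are equivalent at $P$ if and only if $s_P$ is linear. In particular, they are equivalent if and only if $E_Q[\mathbf r_h\mid\mathbf r_v]$ is linear in $\mathbf r_v$ at every $Q\in S$.*

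**Proof.** If $s_P(x)=b+Bx$, then (3.1) gives $\tau_P(m)=b+Bm$. Both sides of (2.2) are then $b+B\bar x$.

Conversely, draw the sample from $P$ and put $m=E_P[x]$, so that $P_m=P$. Let $\ell$ be the first-order Taylor polynomial of $\tau_P$ at $m$. The residual $\rho=s_P-\ell$ has finite variance and mean $E_P[y]-\tau_P(m)=0$. With probability tending to one, $\bar x\in U_P$, and subtracting $\ell(\bar x)$ from (2.2) gives

$$\frac1{\sqrt T}\sum_{t=1}^T\rho(x_t)=\sqrt T\,\{\tau_P(\bar x)-\ell(\bar x)\}.\tag{3.2}$$

The right side tends to $0$ in probability, because the term in braces is $O(|\bar x-m|^2)$ near $m$ and $E_P|\bar x-m|^2=O(1/T)$. The left side converges in law to $N(0,E_P[\rho\rho^\top])$ by the central limit theorem. Hence $E_P[\rho\rho^\top]=0$, that is, $s_P=\ell$ almost everywhere. ∎

The same computation measures the disagreement in the nonlinear case. For samples from $P$, the difference of the two sides of (2.2), multiplied by $\sqrt T$, converges in law to $N(0,E_P[\rho\rho^\top])$.

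**Example 1. Normal distributions.** Let $y=x^2$ and $P=N(u,\sigma^2)$. Then $s_P(x)=x^2$ and $\tau_P(m)=m^2+\sigma^2$. The two steps differ by the sample variance minus $\sigma^2$. Here $\rho(x)=(x-u)^2-\sigma^2$, and the limiting variance is $2\sigma^4$.

## 4 How Many Observations Are Needed?

### 4.1 One observation is not enough

Amari's transformation sends a point $Q$ with coordinates $(\eta_v,\eta_h)$ to

$$F(Q)=(\eta_v,\ s_Q(\eta_v)).$$

We have $\eta_h=\tau_Q(\eta_v)$, and both $s_Q$ and $\tau_Q$ depend on $Q$ only through $\theta_h$. So $F$ is the identity exactly when $s_P=\tau_P$ on $U_P$ for all $P$. This is (2.2) for $T=1$. By (3.1), it says that

$$\int s_P(x)\,p(dx)=s_P\Big(\int x\,p(dx)\Big)\tag{4.1}$$

whenever $p$ is the visible marginal of some $P_m$.

The original proof reaches this identity as its equation (7.12), and concludes by treating $p$ as arbitrary. If (4.1) held for arbitrary $p$, its application to empirical distributions would give (2.2) for all $T$. The hypothesis of Theorem 1 is thus no stronger than what that step uses.

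However, the marginals of the $P_m$ form only a finite-dimensional family. On such a family (4.1) need not imply linearity: the product of two coordinates satisfies it whenever they are independent. The following theorem shows that the gap cannot be closed by another argument.

**Theorem 2.** *There is an exponential family $S$ with visible statistic in $\Omega=(0,1)^2$ and hidden statistic in $\mathbb R$ having the following properties.*

1. *Its natural parameter space is open, and its densities are positive and continuous on $\Omega\times\mathbb R$.*
2. *For every $P\in S$, we have $U_P=\Omega$ and $s_P=\tau_P$ on $\Omega$. Thus $F$ is the identity.*
3. *No $s_P$ is linear.*

The proof is given in the Appendix. Projecting in the product space $S\times\cdots\times S$ treats each observation separately. The example therefore also refutes necessity for that form of the em algorithm.

### 4.2 Cases where one or two observations suffice

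For a continuous visible statistic, the second observation already restores the criterion.

**Theorem 3.** *Suppose that $U_P$ is convex, and that the distribution of $x$ is concentrated on $U_P$ with a positive density there. Suppose that (2.2) holds for $T=1$. Then each of the following conditions implies that $s_P$ is linear.*

1. *Equation (2.2) also holds for $T=2$.*
2. *Each component of $s_P$ is convex or concave.*
3. *$U_P$ is a bounded interval, and $s_P$ extends continuously to its closure.*

**Proof.** The case $T=1$ says that $\tau_P$ is the continuous version of $s_P$.

Under condition 1, continuity gives $\tau_P(x)+\tau_P(x')=2\tau_P((x+x')/2)$ for all $x,x'\in U_P$. Differentiating once in $x$ and once in $x'$ shows that all second derivatives of $\tau_P$ vanish.

For the other cases, let $f$ be a component of $\tau_P$ minus a linear function. By (3.1), $E_{P_m}[f]=f(m)$. So $f$ is constant if it attains its maximum or minimum at some $m\in U_P$. Under condition 2 this is arranged by subtracting a tangent, and under condition 3 by subtracting the chord between the endpoints. ∎

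Whether $T=1$ suffices for every continuous scalar visible statistic is not settled here.

## Conclusions

The EM and em algorithms agree on samples of all sizes exactly when the conditional expectation is linear. Necessity follows from one Taylor expansion and the central limit theorem, at each distribution separately. Agreement on a single observation is a strictly weaker property and does not characterize linearity.

## Appendix: Proof of Theorem 2

We first construct a family of functions on $\Omega$ satisfying a fixed-point equation, and then realize them as Laplace transforms in a hidden variable. The norms below are discrete versions of martingale BMO norms. Their use for a quadratic equation with small data follows an idea of Tevzadze (2008).

### A.1 Two Banach spaces

Write $x=(\xi_1,\xi_2)$. For $m\in\Omega$, let $E_m$ denote expectation under the probability density $w(m)\exp\{\lambda(m)\cdot(x-m)\}$ on $\Omega$, with $\lambda(m)$ chosen so that the mean is $m$. The functions $\lambda$ and $w$ are smooth, and $\xi_1,\xi_2$ are independent under $E_m$.

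Let $z$ be the vector of standardized coordinates, so that $E_m[z]=0$ and $E_m[zz^\top]=I$. There is a constant $C\ge1$, independent of $m$, such that

$$E_m|z|^n\le C^n n!\qquad(n\ge0).\tag{A.1}$$

To see this, assume $\lambda_i\le0$ by reflection. The density of $u=\max(1,|\lambda_i|)\,\xi_i$ is at least $e^{-1}$ on $(0,1)$ and at most $e^{2-u}$ on $(0,\infty)$. So $u$ has variance at least $1/(12e)$ and $n$th moment at most $e^2n!$, which gives (A.1).

For bounded Borel functions on $\Omega$, put

$$\Pi f(m)=E_m[f],\qquad Gf=\sum_{j\ge0}\Pi^jf,\qquad [f]=\sup_\Omega G|f|,$$

where $Gf$ is used when $f\ge0$ or $[f]<\infty$. Let $\mathcal H$ and $\mathcal A$ be the spaces of bounded Borel functions $h:\Omega\to\mathbb R$ and $a:\Omega\to\mathbb R^2$, respectively, with finite norms

$$\|h\|=\sup|h|+[h-\Pi h],\qquad \|a\|=\big[\,|a|^2\big]^{1/2}.$$

Both norms dominate the supremum norm, and Fatou's lemma then shows that both spaces are complete. We need three estimates:

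$$\|Gf\|\le2[f],\qquad [a\cdot a']\le\|a\|\,\|a'\|,\qquad \|A_0h\|\le\|h\|,\tag{A.2}$$

where $A_0h(m)=E_m[zh]$. The first follows from $Gf-\Pi Gf=f$, and the second is the Cauchy-Schwarz inequality. For the third, Bessel's inequality gives

$$|A_0h|^2\le\Pi(h^2)-(\Pi h)^2\le\{\Pi(h^2)-h^2\}+2(\sup|h|)\,|h-\Pi h|.$$

Apply $\sum_{j<n}\Pi^j$. The term in braces telescopes, so the result is at most $\sup h^2+2(\sup|h|)[h-\Pi h]\le\|h\|^2$ for every $n$.

### A.2 A fixed-point equation

Define

$$A(a,h)(m)=E_m\big[z\,e^{a(m)\cdot z}h\big],\qquad N(a,h)(m)=E_m\big[(e^{a(m)\cdot z}-1)h\big].$$

When $\|a\|<1/C$, (A.1) permits termwise integration of the exponential series. The terms of $A$ come from the multilinear maps

$$A_n(a_1,\dots,a_n,h)(m)=\frac1{n!}\,E_m\Big[z\,h\prod_{i=1}^n\big(a_i(m)\cdot z\big)\Big].$$

They satisfy

$$\|A_n(a_1,\dots,a_n,h)\|\le(n+1)\,C^{n+1}\|h\|\prod_{i=1}^n\|a_i\|.$$

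For $n=0$ this follows from (A.2). For $n\ge1$ it follows from the pointwise bound $(n+1)C^{n+1}\sup|h|\prod|a_i(m)|$ given by (A.1).

The $n$th term of $N$ comes from $N_n=a_n\cdot A_{n-1}/n$, for $n\ge1$. By (A.2), $\|GN_n\|\le2C^n\|h\|\prod\|a_i\|$. Hence

$$\Phi(a,h)=\big(A(a,h),\ h-GN(a,h)\big)$$

is a real-analytic map from $\{\|a\|<1/C\}\times\mathcal H$ to $\mathcal A\times\mathcal H$. It fixes $(0,1)$, and its derivative there is

$$(\dot a,\dot h)\mapsto(\dot a+A_0\dot h,\ \dot h),$$

which has a bounded inverse.

We now use the analytic inverse function theorem: a real-analytic map between Banach spaces whose derivative at a point has a bounded inverse has a real-analytic local inverse (Buffoni and Toland, 2003, Chapter 4).

Let $g(x)=\xi_1\xi_2$. Independence gives $\Pi g=g$, so $g\in\mathcal H$. For small real $\delta$, put $(a_\delta,h_\delta)=\Phi^{-1}(0,1+\delta g)$. For some $R\ge1$ and all $|\delta|\le1/(3R)$, we then have

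$$h_\delta=\sum_{n\ge0}c_n\delta^n,\qquad c_0=1,\quad c_1=g,\quad \sup|c_n|\le R^n.\tag{A.3}$$

In particular, $h_\delta\ge1/2$ in this range.

Applying $I-\Pi$ to $h_\delta-GN(a_\delta,h_\delta)=1+\delta g$ gives

$$h_\delta(m)=E_m\big[e^{a_\delta(m)\cdot z}h_\delta\big].$$

The equation $A(a_\delta,h_\delta)=0$ says that $a_\delta(m)$ is a stationary point, hence a minimizer, of the convex function $b\mapsto E_m[e^{b\cdot z}h_\delta]$. Therefore

$$h_\delta(m)=w(m)\,\min_{\alpha\in\mathbb R^2}\int_\Omega e^{\alpha\cdot(x-m)}h_\delta(x)\,dx.\tag{A.4}$$

The minimum is attained and has positive-definite Hessian, so it depends smoothly on $m$. Thus every $h_\delta$ is continuous. By induction, so is every $c_n$, being the uniform limit of $\delta^{-n}(h_\delta-\sum_{j<n}c_j\delta^j)$ as $\delta\to0$.

### A.3 The hidden variable

Fix $0<\varepsilon\le1/(3eR)$, and let $\mu$ have the density

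$$q(x,y)=\frac12\sum_{n\ge0}\varepsilon^nc_n(x)\,e^{-|y-n|}$$

on $\Omega\times\mathbb R$. Since $e^{-|y-n|}\le e^ne^{-|y|}$, (A.3) shows that $q$ is continuous and lies between $\frac14e^{-|y|}$ and $\frac34e^{-|y|}$. The family $S$ generated by $\mu$ therefore has natural parameter $(\theta_v,\theta_h)=(\alpha,\beta)\in\mathbb R^2\times(-1,1)$. This proves property 1.

Put $\delta=\varepsilon e^\beta$. Termwise integration gives $\int e^{\beta y}q(x,y)\,dy=h_\delta(x)/(1-\beta^2)$. For any $P$ with $\theta_h=\beta$, it follows that

$$s_P(x)=\frac{\partial}{\partial\beta}\log\frac{h_\delta(x)}{1-\beta^2}.\tag{A.5}$$

On the other hand, (A.4) now reads

$$\min_\alpha\{\psi(\alpha,\beta)-\alpha\cdot m\}=\log\frac{h_\delta(m)}{1-\beta^2}-\log w(m).\tag{A.6}$$

The minimizer has $\eta_v=m$, so it is the e-projection $P_m$. Hence $U_P=\Omega$. The minimizer is smooth in $\beta$ by the implicit function theorem, so the $\beta$-derivative of the left side of (A.6) is $\partial\psi/\partial\beta$ at $P_m$, namely $\tau_P(m)$. The derivative of the right side is $s_P(m)$ by (A.5). This proves property 2.

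Finally, (A.3) and (A.5) give

$$s_P(x)=\frac{2\beta}{1-\beta^2}+\delta\,\xi_1\xi_2+O(\delta^2)$$

uniformly on $\Omega$, with a constant depending only on $R$. The function $\xi_1\xi_2$ is at positive uniform distance from the linear functions, and $0<\delta<e\varepsilon$. For sufficiently small $\varepsilon$, no $s_P$ is linear. This proves property 3. ∎
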